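\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pn}[1]{\|#1\|_{\Psi}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\maj}[1]{$#1$-\textsc{Majority}}
\newcommand{\median}{\textsc{Median}}
\newcommand{\voter}{\textsc{Voter}}
\newcommand{\simi}{$K$-\textsc{Similarity}}

\title{Which Symmetries Can Consensus Break?\\
A Classification between Median and 3-Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
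\maketitle

\begin{abstract}
Each of $n$ nodes of a complete graph holds one of $k$ colors. In every synchronous round, a node observes the colors of a constant number of random nodes and copies a color it has seen. If the colors are totally ordered, \median{} reaches consensus in logarithmic time. If they can only be tested for equality, \maj{3} takes $\tilde\Theta(\min\{k,\sqrt n\})$ rounds, which is essentially optimal for memoryless rules.

We determine the optimal consensus time, up to a polynomial, for every structure between these two extremes. A structure is given by the group $G$ of color permutations that the nodes must respect. We associate with $G$ a \emph{symmetry dimension} $D$, defined by the permutation representations of its subgroups. For nontrivial $G$ and $k\le n^{O(1)}$, the best worst-case expected consensus time with constantly many (at least three) samples is $(\min\{D,n\}\cdot\log n)^{\Theta(1)}$. In particular, it is polylogarithmic if and only if $D$ is.

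The upper bound is attained by a memoryless variant of \maj{3} that tests similarity instead of equality. The lower bound holds even if the nodes have unbounded private memory and a global clock. For example, the rotations of a $k$-cycle can be broken in polylogarithmic time, whereas the affine maps of a prime field of size $k$ require $\min\{k,n\}^{\Omega(1)}$ rounds.
\end{abstract}

\section{Introduction}

We consider consensus among $n$ anonymous nodes on the complete graph. Every node holds a \emph{color} from $[k]=\{1,\dots,k\}$. In each round, all nodes simultaneously pull the colors of a few uniformly random nodes and update their own. They should end up with a single color, which must be one of the initial ones. Two classical update rules behave very differently when $k$ is large:
\begin{itemize}
\item \median: Sample two colors and adopt the median of these and your own color.
\item \maj{3}: Sample three colors. If the first two are equal, adopt the first. Otherwise adopt the third.
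\end{itemize}
\median{} needs $O(\log n)$ rounds~\cite{DGMSS}, while \maj{3} needs $\tilde\Theta(\min\{k,\sqrt n\})$ rounds in the worst case~\cite{SS}.

Berenbrink, Clementi, Els\"asser, Kling, Mallmann-Trenn and Natale~\cite{BCEKMN} proved the first unconditional sublinear bound for \maj{3}, and the above formulation of the rule follows theirs. They pointed out that \median{} pays for its speed by assuming a common total order on the colors. They also introduced \emph{anonymous consensus} (AC-) processes, in which all nodes draw their next color independently from the same distribution, as a step towards classifying consensus processes by their speed.

This leaves open what it is about an order that makes consensus fast. Opinions often have more structure than equality and less than an order. They may be clock phases without a common origin, directions without a common compass, or rankings of candidates who must be treated alike. Each such structure has a group $G\le S_k$ of symmetries, and a rule that uses only the structure must commute with $G$. \median{} corresponds to the trivial group and \maj{3} to $S_k$.

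In this paper we classify all groups $G$ by the time needed to break their symmetry. One family of AC-processes turns out to be optimal up to a polynomial for all of them. Its parameter is a matrix $K\in[0,1]^{k\times k}$:
\begin{itemize}
\item \simi: Sample three colors $a,b,b'$. With probability $K(a,b)$, adopt $a$. Otherwise adopt $b'$.
\end{itemize}
The identity matrix gives \maj{3}. The all-ones matrix gives \voter, in which a node copies one random sample.

\subsection{Related Work}

\paragraph{Colors without structure}
After~\cite{BCNPST,BCNPT,BCEKMN}, Ghaffari and Lengler~\cite{GL} showed that \maj{3} takes $O(k\log n)$ rounds with high probability for $k=O(n^{1/3}/\sqrt{\log n})$. Shimizu and Shiraga~\cite{SS} settled all $k$ up to logarithmic factors, and D'Archivio~\cite{DAr} expressed the time in terms of the largest initial support.

The work closest to ours is by d'Amore, Rybicki, Shimizu, Shiraga and Vacus~\cite{dRSSV}. They show that \maj{h} takes $\tilde\Theta(1+\min\{k/h^2,\sqrt n/h\})$ rounds from a balanced start. They also show that this is optimal, up to logarithmic factors, among memoryless rules that copy an input and treat all colors alike. In our terms they settle $G=S_k$ for memoryless rules, and there their bounds are sharper than ours. For $S_k$, a node learns nothing from distinct samples. This is no longer true for smaller groups.

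\paragraph{Colors with structure}
\median{} was analyzed by Doerr, Goldberg, Minder, Sauerwald and Scheideler~\cite{DGMSS}. Goel and Lee~\cite{GoL} study deliberation in groups of three in metric spaces, with the different aim of approximating a generalized median. Symmetry is a classical source of impossibility results for deterministic anonymous networks~\cite{Ang} and for robots without a common frame~\cite{SY}. We are not aware of earlier consensus-time bounds for a general symmetry group on the colors.

\paragraph{Passive communication}
Korman and Vacus~\cite{KV} consider nodes that have private memory but reveal only their opinion. They obtain polylogarithmic time for a binary dissemination problem. Our lower bound allows such memory.

\subsection{Contribution \& Approach}

The \emph{symmetry dimension} $D=D(G)$ is the least $d\ge1$ with the following property: every orbit of size at least two of every subgroup $H\le G$ has a nonconstant map to $\R^d$ under which distances are $H$-invariant.

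A \emph{copying rule} is memoryless and adopts the node's own color or one of its $h$ samples. A \emph{copying protocol} may use unbounded private memory and a global clock, and adopts any color the node has seen so far. In both cases a node reveals only its color. Section~\ref{sec:model} has the formal definitions.

\begin{theorem}[Simplified]\label{thm:main}
Let $G\le S_k$ be nontrivial, let $D=D(G)$, and let $h\ge3$ be a constant.
\begin{enumerate}
\item[(a)] Some $G$-symmetric \simi{} process reaches consensus from every configuration in $O(\min\{n,\ D^3\log^3k\,\log^6n\})$ expected rounds.
\item[(b)] Every $G$-symmetric copying rule with $h$ samples needs, from some configuration and with high probability, $\Omega(\min\{\sqrt D\log n,\ n^{1/100}\})$ rounds. For $G$-symmetric copying protocols the bound is $\Omega(\min\{D^{1/4}\sqrt{\log n},\ n^{1/100}\})$.
\end{enumerate}
Hence, for $k\le n^{O(1)}$, the optimal worst-case expected consensus time is $(\min\{D,n\}\log n)^{\Theta(1)}$, both for copying rules and for copying protocols.
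\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} are the detailed statements. The following values of $D$ are verified in Appendix~\ref{app:examples}.
\begin{center}
\begin{tabular}{ll}
\hline
Colors and symmetries & $D$\\
\hline
any abelian or nilpotent group & at most $2$\\
points of $\R^d$, isometries & at most $d$\\
rankings of $m$ candidates, renaming candidates & at most $m$\\
$\{0,1\}^m$, flipping and permuting coordinates & at most $m$\\
$\mathbb F_p$, maps $z\mapsto az+b$ with $a$ in a subgroup of order $r$ & between $r$ and $2r$\\
any $2$-transitive group & $k-1$\\
\hline
\end{tabular}
\end{center}
For instance, nodes can agree on one of $m!$ rankings in time polynomial in $m$ and $\log n$ while treating all candidates alike. Neither the size of $G$ nor its solvability decides the time. The automorphism group of a complete binary tree with $k$ leaves has $2^{k-1}$ elements and is easy. The affine group of $\mathbb F_p$ is solvable, has fewer than $p^2$ elements, and is hard. In fact, for every $2$-transitive group and $k\le n^{1/100}/\log n$, no symmetric copying rule with constantly many samples beats \maj{3} by more than a constant factor in the worst case (Corollary~\ref{cor:two}).

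\paragraph{Approach}
Our main technical result (Theorem~\ref{thm:sim}) bounds the consensus time of \simi{} by a spectral parameter of $K$, with no further dependence on the number of colors. For positive semidefinite $K$, the average similarity of two random nodes is a submartingale. This is the mean-fitness potential of population genetics~\cite{HS}. For \maj{3} it is the squared $\ell^2$-norm used in~\cite{SS}.

The difficulty is that the process can pass through many unknown near-equilibria, while single colors may have too few supporters for concentration. We couple the process with a slightly biased copy. The two are statistically close, yet their difference grows exponentially as long as both stay near the equilibrium. So the process leaves, and leaving increases the potential. This plan follows the coupling and ``improve or localize'' arguments for escaping saddle points in optimization~\cite{JGNKJ,JNGKJ}. To carry it out in a finite population, we first show that colors with a large growth or decay rate disappear. We then measure the difference in a norm that averages out the noise of single colors.

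To construct $K$, we descend through block systems of $G$, in the spirit of Luks~\cite{Luks}, and average Gaussian kernels over $O(\log k)$ scales.

For the lower bound, we linearize a protocol around the uniform distribution on an orbit. The resulting operator commutes with the group, so its top singular value has multiplicity at least $D$ and must be small. This is the multiplicity argument of Sarnak and Xue~\cite{SX} and Gowers~\cite{Gow}. We transfer it to $n$ nodes with memory by starting from a random sample of the orbit.

\section{Consensus Model \& Technical Framework}

This section defines the model and proves a bound for \simi{} that makes no reference to groups. Section~\ref{sec:upper} applies it.

\subsection{Model and Notation}\label{sec:model}

Let $n,k\ge2$. In each round, every node samples $h$ nodes independently and uniformly from all $n$ nodes. It learns their current colors and nothing else.

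\begin{definition}[Copying Rules and Protocols]
A \emph{copying rule} consists of functions $R_0,\dots,R_h\colon[k]^{h+1}\to[0,1]$ with sum $1$. A node with color $b_0$ and samples $b_1,\dots,b_h$ adopts $b_p$ with probability $R_p(b_0,\dots,b_h)$, independently of all other choices. The rule is \emph{$G$-symmetric} if $R_p(gb_0,\dots,gb_h)=R_p(b_0,\dots,b_h)$ for all $g\in G$.

In a \emph{copying protocol}, the inputs of node $v$ in round $t$ are its initial color and all its $ht$ samples so far. It selects a position in this list and adopts the color there. The position is an arbitrary function of $v$, $t$, the inputs, and private or shared random bits. The protocol is \emph{$G$-symmetric} if, for every value of the bits, applying any $g\in G$ to all inputs leaves the position unchanged.
\end{definition}

Rules and protocols may depend on $n$, and every symmetric rule is a symmetric protocol. Copying guarantees that the final color is an initial one. Symmetry also models private names for colors. If each node reads colors through its own independent uniform element of $G$, then its choices, conditioned on its history, have $G$-invariant probabilities. Any copying protocol then becomes a $G$-symmetric one.

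\begin{definition}[Symmetry Dimension]
Let $H\le G$ and let $X\subseteq[k]$ be an $H$-orbit with $|X|\ge2$. Let $d(H,X)$ be the least dimension of a nonzero $H$-invariant subspace of $\R^X_0=\{f\in\R^X:\sum_af(a)=0\}$. Then $D(G)$ is the maximum of $d(H,X)$ over all such pairs. For trivial $G$ we set $D(G)=1$.
\end{definition}

\begin{lemma}\label{lem:geom}
We have $d(H,X)\le d$ if and only if there is a nonconstant $p\colon X\to\R^d$ with $|p(ga)-p(gb)|=|p(a)-p(b)|$ for all $g\in H$ and $a,b\in X$.
\end{lemma}
\begin{proof}
Given an invariant subspace $0\ne V\subseteq\R_0^X$, let $p(a)$ be the orthogonal projection of the indicator of $a$ onto $V$. Distances are invariant. The vectors $p(a)$ span $V$ and sum to zero, so $p$ is nonconstant. Conversely, translate a given $p$ to have mean zero. Its Gram matrix is then determined by the distances and commutes with $H$. The range of this matrix is the required subspace.
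\end{proof}

We describe a configuration by the probability vector $x$ of color fractions, and call $x$ \emph{divided} if $\max_ax_a\le9/10$. For a signed measure $\nu$ on $[k]$ and a function $g$, we write $\nu(g)=\sum_a\nu_ag(a)$, and $g\nu$ is the measure $a\mapsto g(a)\nu_a$. We use $|\cdot|$ for Euclidean norms, $\|\cdot\|$ for operator norms and $\|\cdot\|_\HS$ for Hilbert--Schmidt norms. Logarithms are natural unless indicated. The letter $C$ denotes absolute constants that may change from line to line.

\subsection{Similarity Processes}

A positive semidefinite matrix can be written as $K(a,b)=\ip{\phi(a)}{\phi(b)}$. For a probability vector $x$, put
\[
m_x=x(\phi),\qquad \Sigma_x=x\big((\phi-m_x)(\phi-m_x)^\top\big),\qquad \Phi(x)=x^\top Kx=|m_x|^2 .
\]
The covariance $\Sigma_x$ equals $TT^*$ for the map $T\colon g\mapsto x(g(\phi-m_x))$ on $L^2(x)$. Therefore
\begin{equation}\label{eq:var}
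\Lambda(K,x):=\|\Sigma_x\|=\max\big\{(gx)^\top K(gx):\ x(g)=0,\ x(g^2)\le1\big\}.
\end{equation}
In particular, $\Lambda(K,x)$ is monotone in $K$ for the positive semidefinite order.

\begin{definition}[Similarity Matrix]
A \emph{similarity matrix} is a positive semidefinite $K$ with $K(a,a)=1$ and $0\le K(a,b)\le1/2$ for $a\ne b$. Its \emph{instability} $\lambda_K$ is the minimum of $\Lambda(K,x)$ over all divided probability vectors $x$.
\end{definition}

\begin{theorem}\label{thm:sim}
For every similarity matrix $K$ and every initial configuration, \simi{} reaches consensus in $O(\min\{n,\ \lambda_K^{-3}\log^6n\})$ expected rounds.
\end{theorem}

In configuration $x$, a node adopts $a$ with probability $x_a(Kx)_a+(1-\Phi(x))x_a$. So \simi{} is the AC-process in which nodes draw from
\[
\alpha(x)=(1+f_x)\,x,\qquad\text{where }f_x=Kx-\Phi(x)=\ip{\phi-m_x}{m_x}.
\]
We call $f_x(a)\in[-1,1]$ the \emph{growth rate} of color $a$. We have $x(f_x)=0$, and we put $v_x=x(f_x^2)=m_x^\top\Sigma_xm_x$. Since $m_{\alpha(x)}=m_x+\Sigma_xm_x$, we get $\Phi(\alpha(x))\ge\Phi(x)+2v_x$. All $\phi(a)$ are unit vectors, so the configuration $x_t$ after $t$ rounds satisfies
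\begin{equation}\label{eq:pot}
\E[\Phi(x_{t+1})\mid x_t=x]=\Phi(\alpha(x))+\frac{1-\Phi(\alpha(x))}n
\ge\Phi(x)+\max\Big\{2v_x,\frac{1-\Phi(x)}n\Big\}.
\end{equation}

\subsection{Leaving an Unstable Configuration}\label{sec:escape}

Fix a configuration $x_*$ with mean $m_*$, covariance $\Sigma_*$ and growth rates $F=f_{x_*}$. Let $\lambda=\|\Sigma_*\|\in(0,1]$. In Lemmas~\ref{lem:purge}--\ref{lem:gain} we assume $n\ge\max\{n_0,\lambda^{-3}\log^6n\}$ and set
\[
\beta=\frac{c_0\lambda}{\log n},\qquad
W'=\Big\lceil\frac{7\log n}\beta\Big\rceil,\qquad
W=\Big\lceil\frac{2\log n}\lambda\Big\rceil,\qquad U=W'+W .
\]
Here $c_0\le1/3$ is a small positive absolute constant, and the absolute constant $n_0$ is large in terms of $c_0$. Let $S_x=x((\phi-m_*)(\phi-m_*)^\top)$ and define
\[
\cN=\{x:\ |m_x-m_*|\le\beta,\ \|S_x-\Sigma_*\|\le\beta\},\qquad
\cA=\{a:\ |F(a)|\le30\beta\}.
\]
Since $\Sigma_x=S_x-(m_x-m_*)(m_x-m_*)^\top$, every $x\in\cN$ satisfies
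\begin{equation}\label{eq:near}
\|\Sigma_x-\Sigma_*\|\le2\beta,\qquad \|\Sigma_x\|\le\|S_x\|\le2\lambda,\qquad \|f_x-F\|_\infty\le3\beta .
\end{equation}
Let $\tau$ be the first time at which the process is outside $\cN$. The next two lemmas are proved in Appendices~\ref{app:purge} and~\ref{app:escape}.

\begin{lemma}[Extinction]\label{lem:purge}
Start from $x_*$. The probability that $\tau>W'$ and a color outside $\cA$ is present at time $W'$ is at most $1/n$.
\end{lemma}

\begin{lemma}[Escape]\label{lem:escape}
Start from any configuration in $\cN$ that is supported on $\cA$. Then $\Pr[\tau\le W]\ge2/5$.
\end{lemma}

\begin{lemma}[Progress]\label{lem:gain}
Start from $x_*$ and let $\tau'=\min\{\tau,U\}$. Then
$\E\,\Phi(x_{\tau'})-\Phi(x_*)=\Omega(U\lambda^3/\log^6n)$.
\end{lemma}
\begin{proof}
By Lemmas~\ref{lem:purge} and~\ref{lem:escape}, $\Pr[\tau\le U]\ge1/3$. For $x\in\cN$ and a unit vector $u$, the function $g=\ip u{\phi-m_*}$ satisfies $|g|\le2$ and $x(g^2)\le2\lambda$. By Cauchy--Schwarz,
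\[
|x(f_xg)|\le\sqrt{2\lambda v_x}\qquad\text{and}\qquad|x(f_xg^2)|\le\sqrt{8\lambda v_x}.
\]
These bound the expected one-step changes of $m_x$ and of $S_x$ in norm. Up to time $\tau'$, the martingale parts of $m_{x_t}$ and $S_{x_t}$ have second moments at most $U/n$ and $16U/n$, the latter in Hilbert--Schmidt norm. With $V=\E\sum_{t<\tau'}v_{x_t}$, another application of Cauchy--Schwarz gives
\[
\beta/3\le\E\big[\,|m_{x_{\tau'}}-m_*|+\|S_{x_{\tau'}}-\Sigma_*\|\,\big]\le5\sqrt{\lambda UV}+5\sqrt{U/n}.
\]
Now $U=\Theta(\lambda^{-1}\log^2n)$, so $U/n=O(\lambda^2/\log^4n)=o(\beta^2)$. Hence $V=\Omega(\beta^2/(\lambda U))=\Omega(U\lambda^3/\log^6n)$. By~\eqref{eq:pot}, the expected gain is at least $2V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
We first bound the expected time to reach a configuration that is not divided. For divided $x$ we have $1-\Phi(x)\ge\frac12(1-\sum_ax_a^2)\ge1/20$. By~\eqref{eq:pot} and $0\le\Phi\le1$, this time is at most $20n$.

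If $n\ge\max\{n_0,\lambda_K^{-3}\log^6n\}$, split the run into phases. Each phase starts in a divided configuration $x_*$, for which $\lambda\ge\lambda_K$, and lasts $\tau'$ rounds. By Lemma~\ref{lem:gain}, its length is at most $O(\lambda_K^{-3}\log^6n)$ times its conditional expected gain in $\Phi$. The expected gains sum to at most $1$. So the expected total length is $O(\lambda_K^{-3}\log^6n)$.

Next, suppose that color $a$ has fraction $1-z$ with $z\le1/5$. For $b\ne a$,
\[
(Kx)_a-(Kx)_b\ge(1-z)-\big(\tfrac{1-z}2+z\big)\ge\tfrac15 .
\]
Thus $f_x(a)\ge z/5$, and the next value of $z$ has expectation at most $21z/25$. Starting from $z<1/10$, the probability that $z$ ever exceeds $1/5$ is therefore at most $1/2$. The probability that it stays in $[1/n,1/5]$ for $\lceil7\log n\rceil$ rounds is at most $1/10$. So consensus follows within this many rounds with probability at least $2/5$. If it does not, we repeat the whole argument.
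\end{proof}

\section{Upper Bound for Arbitrary Symmetry Groups}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $G\le S_k$ there is a $G$-invariant similarity matrix $K$ with $\lambda_K=\Omega(1/(D\log k))$, where $D=D(G)$. The rule \simi{} is $G$-symmetric and does not depend on $n$. From every configuration, it reaches consensus in $O(\min\{n,\ D^3\log^3k\,\log^6n\})$ expected rounds.
\end{theorem}

Call a matrix a \emph{block Gaussian of dimension $d$} if it has the form
\[
K(a,b)=\one[a\sim b]\cdot\exp(-|p(a)-p(b)|^2)
\]
for an equivalence relation $\sim$ and a map $p$ into $\R^d$. Such matrices are positive semidefinite. We show that a block Gaussian makes $x$ unstable if its scale fits $x$ (Section~\ref{sec:one}), and that $O(\log k)$ invariant scales suffice for all divided $x$ (Section~\ref{sec:all}).

\subsection{One Scale}\label{sec:one}

\begin{lemma}\label{lem:scale}
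If $K$ is a block Gaussian of dimension $d\ge1$ and $4/5\le x^\top Kx\le9/10$, then $\Lambda(K,x)\ge10^{-6}/(d+1)$.
\end{lemma}
\begin{proof}
Choose $a_*$ with $(Kx)_{a_*}\ge4/5$. Let $B$ be its class, and translate $p$ so that $p(a_*)=0$. Define
\[
\omega(a)=\one[a\in B]\,e^{-|p(a)|^2}\big(1,\sqrt2\,p(a)\big)\in\R^{d+1}.
\]
On $B\times B$, the difference $K(a,b)-\ip{\omega(a)}{\omega(b)}$ equals $e^{-|p(a)|^2-|p(b)|^2}\sum_{j\ge2}(2\ip{p(a)}{p(b)})^j/j!$. Elsewhere it equals $K(a,b)$. So the difference is positive semidefinite. Hence $|\omega|\le1$ and, by~\eqref{eq:var}, $\Lambda(K,x)\ge\sigma^2/(d+1)$, where $\sigma^2=x(|\omega-x(\omega)|^2)$ is the trace of the covariance of $\omega$.

Suppose that $\sigma<10^{-3}$. Then the set $A=\{a:|\omega(a)-x(\omega)|\le0.01\}$ has mass at least $0.99$. The first coordinate $\omega_0=K(a_*,\cdot)$ has mean at least $4/5$. So $\omega_0\ge1/2$ on $A$, and $A\subseteq B$. For $a,b\in A$,
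\[
\sqrt2\,|p(a)-p(b)|=\Big|\frac{\omega(a)}{\omega_0(a)}-\frac{\omega(b)}{\omega_0(b)}\Big|\le6|\omega(a)-\omega(b)|\le0.12,
\]
which gives $K(a,b)\ge0.99$. Then $x^\top Kx\ge0.99^3>9/10$, a contradiction.
\end{proof}

\subsection{All Scales}\label{sec:all}

We measure the length of a path of matrices in the entrywise maximum norm.

\begin{lemma}\label{lem:path}
There is a continuous path of $G$-invariant block Gaussians of dimension $D$ that leads from the all-ones matrix to the identity and has length at most $20\log_2k$.
\end{lemma}
\begin{proof}
For a map $p$, consider the path $s\mapsto\exp(-s|p(a)-p(b)|^2)$, $s\in[0,\infty]$. It leads from the all-ones matrix to the matrix $\one[p(a)=p(b)]$. Let $J$ be the set of integers $j$ for which some distance lies in $[2^j,2^{j+1})$. The length of the path is at most
\begin{equation}\label{eq:length}
\sum_{j\in J}\int_0^\infty4^{j+1}e^{-s4^j}\,ds=4|J| .
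\end{equation}

We claim that every orbit $X$ of every $H\le G$ carries an $H$-invariant path of the required kind of length at most $12\log_2|X|$. We use induction on $|X|$, the case $|X|=1$ being trivial. Take $p\colon X\to\R^D$ from Lemma~\ref{lem:geom}. Its image has $q\ge2$ points, on which $H$ acts transitively by isometries. So the number $V(r)$ of image points in an open ball of radius $r$ around an image point does not depend on the center.

For $j\in J$, take two points at distance in $[2^j,2^{j+1})$. Their balls of radius $2^{j-1}$ are disjoint and lie in the ball of radius $2^{j+2}$ around either point. Thus $V(2^{j+2})\ge2V(2^{j-1})$. Each residue class modulo $3$ therefore contains at most $\log_2q$ elements of $J$, and the path of $p$ has length at most $12\log_2q$.

A fiber $B$ of $p$ has size $|X|/q$ and is an orbit of its setwise stabilizer $H_B$. By induction it carries an $H_B$-invariant path of length at most $12\log_2(|X|/q)$. Transport this path to each fiber $gB$ by $g\in H$. By $H_B$-invariance, the result does not depend on the choice of $g$. With zeros between different fibers, we obtain an $H$-invariant path of the same length, which starts where the path of $p$ ends. This proves the claim.

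Finally, number the $G$-orbits and let $p(a)\in[k]\subset\R$ be the number of the orbit of $a$. The path of this map is $G$-invariant and has length at most $4(1+\log_2k)$. Follow it by the paths of all orbits, traversed simultaneously and each at constant speed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose matrices $K_0,\dots,K_L$ along the path, from the all-ones matrix to the identity $I$, so that consecutive ones differ entrywise by at most $1/10$ and $L=O(\log k)$. Then
\[
K=\frac12I+\frac1{2L}\sum_{j=1}^LK_j
\]
is a $G$-invariant similarity matrix. For divided $x$ we have $x^\top K_0x=1$ and $x^\top K_Lx\le9/10$. The first $j$ with $x^\top K_jx\le9/10$ thus satisfies the hypothesis of Lemma~\ref{lem:scale}. By~\eqref{eq:var}, $\Lambda(K,x)\ge\Lambda(K_j,x)/(2L)=\Omega(1/(D\log k))$. Now apply Theorem~\ref{thm:sim}.
\end{proof}

Using the single path from~\eqref{eq:length} in this proof gives a rule that only measures distances.

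\begin{corollary}
Let the colors be points of $\R^d$ with pairwise distances in $[1,A]$. There is a \simi{} process, with $K(a,b)$ a function of $|a-b|$, that reaches consensus from every configuration in $O(d^3\log^3(2A)\log^6n)$ expected rounds.
\end{corollary}

\section{Lower Bound for Symmetric Rules and Protocols}

\begin{theorem}\label{thm:lower}
Let $n$ exceed a suitable absolute constant, and let $X$ be an orbit of $H\le G$ with $|X|\ge2$. Consider a $G$-symmetric copying rule or copying protocol with $h$ samples, and let $T\ge1$ be an integer. Put $\ell=h$ for a rule and $\ell=hT$ for a protocol. Put $\kappa=\ell/\sqrt{d(H,X)}$. If $H$ is $2$-transitive on $X$, one may instead put $\kappa=\ell(\ell+1)/(|X|-1)$. Assume
\[
\ell,\,T\le n^{1/100}\qquad\text{and}\qquad\kappa T\le(\log n)/100 .
\]
Then there is an initial assignment of colors such that, with probability at least $1-1/n$, no color has more than $3n/4$ supporters during the first $T$ rounds.
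\end{theorem}

Choosing $(H,X)$ with $d(H,X)=D$ and the largest admissible $T$ gives Theorem~\ref{thm:main}(b). The second value of $\kappa$, together with the $O(k\log n)$ bound for \maj{3} from~\cite{GL}, gives a tight result.

\begin{corollary}\label{cor:two}
Let $G$ be $2$-transitive, let $k\le n^{1/100}/\log n$, and let $h\ge3$ be constant. The optimal worst-case expected consensus time of a $G$-symmetric copying rule is $\Theta(k\log n)$.
\end{corollary}

\paragraph{The linearized update}
For a protocol, we fix all random bits. Our estimates are uniform in their values. Consider a round $t\le T$. A node has at most $\ell+1$ inputs, which we number $0,1,\dots$ in chronological order. All bounds below increase with the number of inputs, so we write them for $\ell+1$ inputs. Let $R_{v,p}\colon X^{\ell+1}\to[0,1]$ be the probability that node $v$ selects position $p$, and let $R_p=\frac1n\sum_vR_{v,p}$. These functions are $H$-invariant. We omit $t$ from the notation.

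Evaluate them on independent uniform colors $b_0,\dots,b_\ell\in X$, and let $r_q=\E R_q$. Then $\sum_qr_q=1$. By transitivity, $\E[R_q\mid b_q=a]=r_q$ for all $a\in X$. For $p\ne q$ define
\[
M_{qp}(a,b)=\E[R_q\mid b_q=a,\ b_p=b]-r_q,\qquad M_p=\sum_{q\ne p}M_{qp}.
\]
We have $|M_p(a,b)|\le\ell$. These kernels act on $L^2(X)$, with the uniform probability measure, by $(Mg)(a)=\E_b\,M(a,b)g(b)$.

\begin{lemma}\label{lem:mult}
$\sum_p\|M_p\|\le\kappa$.
\end{lemma}
\begin{proof}
Condition on $b_q=a$. The variables $M_{qp}(a,b_p)$, $p\ne q$, are the projections of $R_q-r_q$ onto the mutually orthogonal spaces of mean-zero functions of $b_p$. Bessel's inequality, averaged over $a$, gives $\sum_{p\ne q}\|M_{qp}\|_\HS^2\le r_q(1-r_q)$. Using Cauchy--Schwarz twice,
\[
\sum_p\|M_p\|_\HS\le\sum_q\sqrt{\ell\,r_q(1-r_q)}\le\ell .
\]
The operator $M_p$ annihilates constants and commutes with $H$. If it is nonzero, the top eigenspace of $M_p^*M_p$ is thus an $H$-invariant subspace of $\R_0^X$. Hence $d(H,X)\,\|M_p\|^2\le\|M_p\|_\HS^2$.

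If $H$ is $2$-transitive, the kernel $M_p$ has a single diagonal value $\mu$ and the off-diagonal value $-\mu/(|X|-1)$. Then $\|M_p\|=|\mu|/(|X|-1)\le\ell/(|X|-1)$.
\end{proof}

\paragraph{The initial configuration}
The orbit may be too large for its uniform distribution to be approximated by $n$ nodes, so we subsample it. Let $s=\lceil n^{1/3}\rceil$ and draw $a_1,\dots,a_s\in X$ independently and uniformly. Each node independently receives a uniform \emph{tag} $i\in[s]$ and starts with color $a_i$. A node that copies an input also takes over its tag. Tags are invisible to the nodes.

Let $(1+\delta_i(t))\,n/s$ be the number of nodes with tag $i$ after round $t$, so that $\sum_i\delta_i(t)=0$. Let $\hat M_p$ be the $s\times s$ matrix with entries $M_p(a_i,a_j)/s$. Put $\eps=n^{-1/12}$ and $\zeta=n^{-1/7}$. The next lemma is proved in Appendix~\ref{app:linear}.

\begin{lemma}\label{lem:linear}
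With probability $1-n^{-\omega(1)}$, the following hold for all rounds $1\le t\le T$.
\begin{enumerate}
\item[(i)] No color occurs more than $2s/3$ times among $a_1,\dots,a_s$, and $\|\delta(0)\|_\infty\le\zeta$.
\item[(ii)] $\sum_p\|\hat M_p\|\le\kappa+1/T$.
\item[(iii)] If $\|\delta(t')\|_\infty\le\eps$ for all $t'<t$, then
\[
\Big\|\delta(t)-\sum_p\big(r_p\delta^p+\hat M_p\delta^p\big)\Big\|_\infty\le\zeta ,
\]
where each $\delta^p$ is either zero or one of $\delta(0),\dots,\delta(t-1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume the event of Lemma~\ref{lem:linear}. Let $u_t=\max_{t'\le t}|\delta(t')|/\sqrt s$ and $u'_t=\max_{t'\le t}\|\delta(t')\|_\infty$. Then $u_0\le u'_0\le\zeta$. Note that $\|\hat M_p\delta\|_\infty\le\ell|\delta|/\sqrt s$. As long as $u'_{t-1}\le\eps$, we therefore have
\[
u_t\le(1+\kappa+1/T)\,u_{t-1}+\zeta,\qquad u'_t\le u'_{t-1}+\ell(\ell+1)\,u_{t-1}+\zeta .
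\]
By induction on $t\le T$, we get $u_t\le(T+1)e^{\kappa T+1}\zeta=O(n^{0.02}\zeta)$ and $u'_t=O(n^{0.05}\zeta)\le\eps$. By (i), every color has at most $\frac23(1+\eps)n<\frac34n$ supporters. Averaging over the random bits and the random initial assignment yields one fixed assignment with the stated property.
\end{proof}

\section{Conclusion \& Future Work}

For copying dynamics with constantly many samples and polynomially many colors, fast consensus does not require an order. It requires exactly that every nontrivial orbit of every subgroup of symmetries has a nonconstant low-dimensional image with invariant distances. Private memory changes the optimal time by at most a polynomial.

\paragraph{The exponent}
Our classification is tight only up to a polynomial. For rules with constantly many samples, the exponent of $D$ lies between $1/2$ and $3$, and we have not optimized the logarithms or the cap $n^{1/100}$. The group $S_k$ shows that no general upper bound has an exponent below $1$. We do not know whether $\tilde O(D)$ rounds always suffice. Theorem~\ref{thm:lower} also shows that a symmetric copying rule needs $\tilde\Omega(\min\{\sqrt D,n^{1/100}\})$ samples to finish in polylogarithmic time. Here the square root is best possible, by the bound for \maj{h} in~\cite{dRSSV}.

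\paragraph{Fault tolerance}
Our upper bound assumes that no node is corrupted. An adversary can reintroduce the colors removed by Lemma~\ref{lem:purge}. It is open how many corruptions per round \simi{} tolerates.

\appendix

\section{Auxiliary Tools and Full Proofs}

\subsection{Proof of Lemma~\ref{lem:purge}}\label{app:purge}

Fix one of the at most $n$ initially present colors $a\notin\cA$. Let $Z_t$ be its number of supporters and write $F=F(a)$. If $F<-30\beta$, its growth rate in $\cN$ is at most $-27\beta$. Then $\E[Z_{W'}\one_{\tau\ge W'}]\le ne^{-27\beta W'}\le n^{-2}$.

Now let $F>30\beta$. In $\cN$, the growth rate $f$ lies in $[0.9F,1.1F]$. Also $200/n\le F\le1$, since $n\ge n_0$. Define
\[
s_t=\min\{1.3F,\ (1+F/20)^{W'-t}/n\}.
\]
For $0<s\le1.3F$ we have $s/(1-e^{-s})\le1+s/2+s^2/12\le1+0.8F$. Hence
\[
(1-\tfrac1n)(1+f)(1-e^{-s_{t+1}})\ge(1-\tfrac1n)(1+\tfrac F{18})s_{t+1}\ge(1+\tfrac F{20})s_{t+1}\ge s_t .
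\]
A variable $Z\sim\mathrm{Bin}(n,p)$ satisfies $\E[Ze^{-sZ}]=np\,e^{-s}(1-p(1-e^{-s}))^{n-1}$. With $np=(1+f)Z_t$ we obtain, for $x_t\in\cN$,
\[
\E[Z_{t+1}e^{-s_{t+1}Z_{t+1}}\mid x_t]\le e^{1.1F-s_{t+1}}\,Z_te^{-s_tZ_t}.
\]
All but at most $25(\log n)/F$ of the indices $1\le t\le W'$ have $s_t=1.3F$, and $s_{W'}=1/n$. Since $FW'\ge210\log n$,
\[
\E[Z_{W'}e^{-Z_{W'}/n}\one_{\tau\ge W'}]\le n\cdot e^{-0.2FW'}\cdot n^{32.5}\le n^{-8}.
\]
As $ze^{-z/n}\ge1/e$ for $1\le z\le n$, we get $\Pr[Z_{W'}>0,\ \tau\ge W']\le n^{-2}$. A union bound over the colors completes the proof.\qed

\subsection{A Norm on Signed Measures}

We keep the notation of Section~\ref{sec:escape} and use a standard tensor-power feature map. For $a\in\cA$, let
\begin{gather*}
\chi(a)=\big(\sqrt\lambda,\ \phi(a)-m_*\big),\qquad
\psi(a)=\frac1{\sqrt6}\Big(\frac{F(a)}{30\beta},\ \phi(a),\ 1\Big),\\
\Gamma(a)=\bigoplus_{j\ge0}\psi(a)^{\otimes j},\qquad \Psi(a)=\chi(a)\otimes\Gamma(a).
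\end{gather*}
Then $|\chi|^2\le5$ and $|\psi|^2\le1/2$, so $|\Gamma|^2\le2$ and $|\Psi|^2\le10$. For a signed measure $\nu$ on $\cA$, define the Hilbert seminorm $\pn\nu=|\nu(\Psi)|$.

\begin{lemma}\label{lem:norm}
Let $\nu$ be a signed measure on $\cA$, and let $x\in\cN$ be supported on $\cA$.
\begin{enumerate}
\item[(a)] $\sqrt\lambda\,|\nu(1)|\le\pn\nu$. If $\nu(1)=0$, then $|\nu(\phi)|\le\pn\nu$.
\item[(b)] $\pn{\ip z\psi\,\nu}\le|z|\,\pn\nu$ for every vector $z$.
\item[(c)] $\pn{gx}\le\sqrt{8\lambda\,x(g^2)}$ for every real function $g$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), keep only the summand $j=0$. For (b), the $j$-th summand of $(\ip z\psi\nu)(\Psi)$ is the contraction of the $(j+1)$-st summand of $\nu(\Psi)$ with $z$.

For (c), write a unit vector as $w=\sum_iw_i\otimes e_i$, where $(e_i)$ is an orthonormal basis of the second factor. By Cauchy--Schwarz, $\ip w\Psi^2\le|\Gamma|^2\sum_i\ip{w_i}\chi^2$. Since $\|S_x\|\le2\lambda$, we have $x(\ip{w_i}\chi^2)\le4\lambda|w_i|^2$. Hence $x(\ip w\Psi^2)\le8\lambda$, and so $|x(g\ip w\Psi)|\le\sqrt{8\lambda\,x(g^2)}$.
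\end{proof}

\subsection{Proof of Lemma~\ref{lem:escape}}\label{app:escape}

Let $u$ be a unit vector with $\Sigma_*u=\lambda u$. Put $\rho=1+\lambda$ and, in this proof only, $\eps=1/(20\sqrt{nW\lambda})$. Then $\eps=\Theta((n\log n)^{-1/2})$, so $\eps\le\beta$. Also $\beta W\le3c_0\le1$. The constants $C$ below do not depend on $c_0$.

\paragraph{The biased process}
Let $(y_t)$ start from the same configuration as $(x_t)$. In a configuration $y\in\cN$, its nodes draw their colors from $\alpha'(y)=(1+f'_y)y$, where
\begin{align*}
f'_y&=\ip{\phi-m_y}{m_y+\eps u}\\
&=F+\ip\phi{m_y+\eps u-m_*}+\big(|m_*|^2-\ip{m_y}{m_y+\eps u}\big).
\end{align*}
In the last line, the vector paired with $\phi$ has norm at most $2\beta$, and the constant has absolute value at most $3\beta$. So on $\cA$ we have
\begin{equation}\label{eq:small}
|f'_y|\le35\beta\qquad\text{and}\qquad f'_y=\ip z\psi\ \text{ for some $z$ with }|z|\le75\beta .
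\end{equation}
As $y(f'_y)=0$, the vector $\alpha'(y)$ is a probability vector. Both processes remain supported on $\cA$. We stop each of them when it leaves $\cN$.

The relative entropy of $\alpha'(y)$ with respect to $\alpha(y)$ is at most their $\chi^2$-divergence, which is
\[
y\big(\eps^2\ip{\phi-m_y}u^2/(1+f_y)\big)\le4\lambda\eps^2 .
\]
By the chain rule, the laws of the two stopped processes up to time $W$ have relative entropy at most $4nW\lambda\eps^2=1/100$. By Pinsker's inequality, their probabilities of leaving $\cN$ by time $W$ differ by at most $1/10$. It therefore suffices to couple them so that the first time $\sigma$ at which either one leaves satisfies $\Pr[\sigma>W]\le1/10$.

\paragraph{The coupling}
For $t<\sigma$, each node independently draws its two new colors from a maximal coupling of $\alpha(x_t)$ and $\alpha'(y_t)$. Define
\[
\Delta_t=y_t-x_t,\qquad w_t=\Delta_t(\phi)+\eps u,\qquad A_t=\alpha'(y_t)-\alpha(x_t),\qquad \xi_{t+1}=\Delta_{t+1}-A_t .
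\]
Write $\E_t$ for expectation given the first $t$ rounds. Then $\E_t\,\xi_{t+1}=0$. The two colors of a node differ with probability $\|A_t\|_1/2$, so
\begin{equation}\label{eq:noise}
\E_t\|\Delta_{t+1}\|_1\le\|A_t\|_1,\qquad \E_t\pn{\xi_{t+1}}^2\le20\|A_t\|_1/n .
\end{equation}
The function $f'_{y_t}-f_{x_t}$ equals $\ip\phi{w_t}$ up to an additive constant. Its mean under $x_t$ is $-\Delta_t(f'_{y_t})$. This gives the exact identity
\begin{equation}\label{eq:diff}
A_t=\Delta_t+\ip{\phi-m_{x_t}}{w_t}\,x_t+B_t,\qquad\text{where } B_t=f'_{y_t}\Delta_t-\Delta_t(f'_{y_t})\,x_t .
\end{equation}
By~\eqref{eq:near} and Lemma~\ref{lem:norm}(c), the middle term has $\ell_1$-norm at most $\sqrt{2\lambda}\,|w_t|$ and $\Psi$-norm at most $4\lambda|w_t|$. By Lemma~\ref{lem:norm}(a) and (c), $\pn{\Delta_t(f'_{y_t})x_t}\le\sqrt8\,\pn{f'_{y_t}\Delta_t}$. Together with~\eqref{eq:small}, Lemma~\ref{lem:norm}(b) and $B_t(1)=0$, this yields
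\begin{equation}\label{eq:B}
\|B_t\|_1\le70\beta\|\Delta_t\|_1,\qquad |B_t(\phi)|\le\pn{B_t}\le300\beta\pn{\Delta_t}.
\end{equation}

\paragraph{Exponential separation}
For a nonnegative quantity $Q_t$ indexed by time $t$, abbreviate $[Q_t]=\E[Q_t\one_{t<\sigma}]$. We prove by induction that
\begin{equation}\label{eq:claim}
\big[\,|w_t-\eps\rho^tu|\,\big]\le\eps\rho^t/20\qquad(0\le t\le W).
\end{equation}
This is clear for $t=0$. Assume it for all $s<t$, so that $[\,|w_s|\,]\le2\eps\rho^s$ for these $s$.

\emph{Step 1: the noise.} By~\eqref{eq:noise}--\eqref{eq:B}, for $s<t$,
\[
[\,\|\Delta_{s+1}\|_1]\le[\,\|A_s\|_1]\le(1+70\beta)[\,\|\Delta_s\|_1]+2\sqrt{2\lambda}\,\eps\rho^s .
\]
We have $\Delta_0=0$, $\beta W\le1$ and $\sum_{r\le s}\rho^r\le2\rho^s/\lambda$. Therefore $[\,\|A_s\|_1]\le C\eps\rho^s/\sqrt\lambda$. Let $N_s=\sum_{r=1}^{\min\{s,\sigma\}}\xi_r$. Orthogonality of martingale increments gives, for $s\le t$,
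\[
\E\pn{N_s}^2\le\frac{C\eps\rho^s}{\lambda^{3/2}n}=\theta^2\eps^2\rho^s,\qquad\text{where }
\theta^2=\frac C{\eps\lambda^{3/2}n}=O\Big(\sqrt{\frac{\log n}{n\lambda^3}}\Big)=o(1).
\]
In particular, $\E|N_s(\phi)|\le\E\pn{N_s}\le\theta\eps\rho^{s/2}$.

\emph{Step 2: the size of the difference.} Let $Y_s=\Delta_s-N_s$. For $s<\sigma$, identity~\eqref{eq:diff} becomes
\begin{equation}\label{eq:Y}
Y_{s+1}=Y_s+\ip{\phi-m_{x_s}}{w_s}\,x_s+B_s .
\end{equation}
Hence, for $s<t$,
\[
[\,\pn{Y_{s+1}}]\le(1+300\beta)[\,\pn{Y_s}]+8\lambda\eps\rho^s+300\beta\theta\eps\rho^{s/2}.
\]
Summing as before gives $[\,\pn{Y_s}]\le C\eps\rho^s$. So $[\,\pn{\Delta_s}]\le C\eps\rho^s$ for $s\le t$.

\emph{Step 3: its direction.} Let $e_s=w_s-N_s(\phi)-\eps\rho^su$, so that $e_0=0$. Evaluating~\eqref{eq:Y} on $\phi$ and using $\Sigma_*u=\lambda u$ gives, for $s<\sigma$,
\[
e_{s+1}=(I+\Sigma_*)e_s+\Sigma_*N_s(\phi)+(\Sigma_{x_s}-\Sigma_*)w_s+B_s(\phi).
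\]
By~\eqref{eq:near}, \eqref{eq:B} and the first two steps, for $s<t$,
\[
[\,|e_{s+1}|\,]\le\rho\,[\,|e_s|\,]+\lambda\theta\eps\rho^{s/2}+C\beta\eps\rho^s .
\]
Since $\sum_{s\ge0}\rho^{-s/2}\le4/\lambda$, it follows that
\[
\big[\,|w_t-\eps\rho^tu|\,\big]\le[\,|e_t|\,]+\E|N_t(\phi)|\le C(\theta+\beta W)\,\eps\rho^t .
\]
For small $c_0$ and large $n_0$, this proves~\eqref{eq:claim}.

Finally, $|w_W|\le3$, whereas $\eps\rho^W\ge\eps\,2^{\lambda W}\ge\eps n\ge6$. So $|w_W-\eps\rho^Wu|\ge\eps\rho^W/2$ whenever $\sigma>W$. By~\eqref{eq:claim}, $\Pr[\sigma>W]\le1/10$.\qed

\subsection{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

We apply the inequalities of Hoeffding and McDiarmid polynomially many times, each time with failure probability $\exp(-\Omega(\log^2n))$. Put $\eta_1=2\ell s^{-1/2}\log n$ and $\eta_2=n^{-1/2}\log n$. We write $\avg_j$ for the average over $j\in[s]$.

\paragraph{Part (i)}
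Given $a_i$, each other $a_j$ equals it independently with probability at most $1/2$. Hoeffding's inequality and a union bound over $i$ give the first claim. Hoeffding's inequality also gives $\|\delta(0)\|_\infty\le s\eta_2\le\zeta$.

\paragraph{Part (ii)}
This is a crude form of the approximation of integral operators by sampled matrices (cf.~\cite{KG}). Let $\mu_j=M_p(\cdot,a_j)\in L^2(X)$, which has norm at most $\ell$. Conditioning on $a_j,a_{j'}$ and applying Hoeffding's inequality,
\[
s\,(\hat M_p^\top\hat M_p)_{jj'}=\avg_iM_p(a_i,a_j)M_p(a_i,a_{j'})=\ip{\mu_j}{\mu_{j'}}+O(\ell\eta_1).
\]
The matrix $(\ip{\mu_j}{\mu_{j'}}/s)_{j,j'}$ has the same norm as the operator $\avg_j\mu_j\otimes\mu_j$. This is an average of independent operators with mean $M_pM_p^*$ and Hilbert--Schmidt norm at most $\ell^2$. Its Hilbert--Schmidt distance from the mean has expectation at most $\ell^2/\sqrt s$, and is $O(\ell\eta_1)$ by McDiarmid's inequality. Thus $\|\hat M_p\|^2\le\|M_p\|^2+O(\ell\eta_1)$. By Lemma~\ref{lem:mult},
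\[
\sum_p\|\hat M_p\|\le\kappa+O\big(\ell^2n^{-1/12}\sqrt{\log n}\big)\le\kappa+1/T .
\]

\paragraph{Part (iii): averaging over tags}
Let $\hat R_q(i)$ be the average of $R_q(a_{j_0},\dots,a_{j_\ell})$ over all tuples of tags with $j_q=i$. For $p\ne q$, let $\hat R_{qp}(i,j)$ be its average over the tuples with $j_q=i$ and $j_p=j$. Then
\begin{equation}\label{eq:tags}
|\hat R_q(i)-r_q|\le\eta_1,\qquad |\hat R_{qp}(i,j)-r_q-M_{qp}(a_i,a_j)|\le\eta_1\quad(i\ne j).
\end{equation}
To see this, condition on the colors of the fixed tags. Tuples of distinct tags have exactly the claimed expectation, and the other tuples form a fraction of at most $(\ell+1)^2/s$. Changing the color of one other tag changes the average by at most $\ell/s$. So McDiarmid's inequality gives~\eqref{eq:tags}. From now on, fix $a_1,\dots,a_s$.

\paragraph{Part (iii): revealing the inputs}
Let $I_{v,p}$ be the tag of input $p$ of node $v$. If input $p$ is sampled in round $t'+1$, put $\delta^p=\delta(t')$. Given all earlier samples and rounds, the tags $(I_{v,p})_v$ are independent, and each equals $j$ with probability $(1+\delta^p_j)/s$. For a protocol, the same holds for input $0$ with $\delta^0=0$. For a rule, put $\delta^0=\delta(t-1)$. Then $(1+\delta^0)/s$ is exactly the empirical distribution of $(I_{v,0})_v$.

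Consider a fixed family of functions $g_v\colon[s]^{\ell+1}\to[0,1]$, all equal in the case of a rule. Let a star denote uniform averaging over an argument. Define
\[
Q^p(j)=\frac1n\sum_vg_v(I_{v,0},\dots,I_{v,p-1},j,*,\dots,*),\qquad Q^p=\avg_jQ^p(j),
\]
and $Q^{\ell+1}=\frac1n\sum_vg_v(I_{v,0},\dots,I_{v,\ell})$. Hoeffding's inequality gives
\begin{equation}\label{eq:reveal}
\Big|Q^{p+1}-Q^p-\avg_j\delta^p_jQ^p(j)\Big|\le\eta_2\qquad(0\le p\le\ell).
\end{equation}
For $p=0$ in a rule, the left side is exactly zero. Now assume that $\|\delta^p\|_\infty\le\eps$ for all $p$. Since $Q^p(j)\ge0$, we get $|Q^{p+1}-Q^p|\le\eps Q^p+\eta_2$. As $\ell\eps=o(1)$, this implies
\begin{equation}\label{eq:rough}
|Q^p-Q^0|=O(\ell\eps Q^0+\ell\eta_2).
\end{equation}

Fix a tag $i$, and let $Q$ from now on refer to the family
\[
g_v(j_0,\dots,j_\ell)=\sum_qR_{v,q}(a_{j_0},\dots,a_{j_\ell})\,\one[j_q=i].
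\]
This is the probability that $v$ adopts tag $i$, given the tags of its inputs. Hoeffding's inequality for the final choices of the nodes gives $|1+\delta_i(t)-sQ^{\ell+1}|\le s\eta_2$. By~\eqref{eq:tags}, $sQ^0=\sum_q\hat R_q(i)=1+O(\ell\eta_1)$.

Let $L^p_{ij}$ be $s$ times the average of $g_v$ over all nodes and all tuples with $j_p=j$. Explicitly,
\begin{equation}\label{eq:L}
L^p_{ij}=s\,\one[i=j]\,\hat R_p(i)+\sum_{q\ne p}\hat R_{qp}(i,j).
\end{equation}
Note that $\avg_jL^p_{ij}=sQ^0\le2$. Apply~\eqref{eq:rough} to the family obtained from $(g_v)$ by freezing argument $p$ at $j$. This gives $sQ^p(j)=L^p_{ij}+O(\ell\eps L^p_{ij}+\ell s\eta_2)$. Summing~\eqref{eq:reveal} over $p$ now yields
\[
\delta_i(t)=\sum_p\avg_jL^p_{ij}\delta^p_j+O(\ell\eta_1+\ell s\eta_2+\ell^2\eps^2).
\]

It remains to insert~\eqref{eq:tags} into~\eqref{eq:L}. For $j\ne i$, the sum in~\eqref{eq:L} equals $1-r_p+M_p(a_i,a_j)+O(\ell\eta_1)$. For $j=i$ the same holds with error $O(\ell)$, and this term has weight only $1/s$. The constant $1-r_p$ contributes nothing, because $\avg_j\delta^p_j=0$. Hence
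\[
\avg_jL^p_{ij}\delta^p_j=r_p\delta^p_i+(\hat M_p\delta^p)_i+O(\ell\eta_1\eps).
\]
The total error is $O(\ell^2n^{-1/6}\log n)$. For $\ell\le n^{1/100}$ and large $n$, this is at most $\zeta=n^{-1/7}$.\qed

\section{Examples of the Symmetry Dimension}\label{app:examples}

\paragraph{Isometries}
Suppose that the colors are distinct points of $\R^d$ and that $G$ preserves distances. Lemma~\ref{lem:geom}, applied to the inclusion map of each orbit, gives $D\le d$. This covers $\{0,1\}^m$. It also covers rankings, written as vectors of ranks in $\R^m$.

\paragraph{Nilpotent groups}
Every subgroup $H$ of a nilpotent group is nilpotent. The stabilizer of a point in a nontrivial orbit $X$ lies in a maximal subgroup of $H$, which is normal and of prime index $q$. So $X$ maps equivariantly onto the $q$-th roots of unity, on which $H$ acts by rotations. Hence $D\le2$. The automorphism group of a complete binary tree is a $2$-group, so it is nilpotent.

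\paragraph{Affine groups}
Let $G=\{z\mapsto az+b: a\in A,\ b\in\mathbb F_p\}$, where $p$ is prime and $A\le\mathbb F_p^*$ has order $r$. The map $z\mapsto(e^{2\pi iaz/p})_{a\in A}\in\mathbb C^r$ is injective and has invariant distances. So $D\le2r$. Conversely, take a nonzero $G$-invariant subspace of $\R_0^{\mathbb F_p}$. Its complexification is translation invariant, so it is spanned by nontrivial additive characters. The group $A$ permutes these freely, so $D\ge r$.

\paragraph{Two-transitive groups}
An invariant matrix has one diagonal and one off-diagonal value, so it acts as a scalar on $\R_0^{[k]}$. This applies to the orthogonal projection onto any invariant subspace. Hence $d(G,[k])=k-1$, which is the largest possible value of $D$.

\end{document}
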